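# The price of monotone sensitivity p-values in matched observational studies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many adaptive multiple testing procedures accept a composite null only if its p-value has a non-decreasing density under every null law. Gui, Small and Ren (2026) observed that Wilcoxon p-values lack this property under Rosenbaum's $\Gamma$-sensitivity model. We determine how serious the obstruction is for matched pairs and any fixed $\Gamma>1$.

First, with tied ranks, many subgroups and a suitable screening order, masking the usual p-values can give a false discovery rate (FDR) arbitrarily close to one, even in a randomized experiment. Second, for every signed score statistic and sample size, we construct a randomized p-value that is exactly uniform at the least favorable null and has a non-decreasing density under every null.

Third, we find the smallest worst-case price of this property. Measure the loss of local power, averaged over levels, as an equivalent noise variance. For scores in $(0,1]$ with mean square bounded below, the minimax loss over all p-values with the property tends to exactly $1/12$. Our explicit p-value attains this constant when $\Gamma\le 2+\sqrt3$.

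## 1 Introduction

### 1.1 Masked p-values under hidden bias

Can allowing for hidden bias make a valid analysis invalid? Consider an analyst who divides matched pairs into subgroups and wishes to report those in which the treatment has an effect. She computes a randomized Wilcoxon p-value $P$ in each subgroup, looks only at $\min(P,1-P)$, and discards unpromising subgroups one at a time. In a randomized experiment this controls the FDR (Lei and Fithian, 2018; Duan et al., 2024).

Suppose that, to be cautious, she switches to the larger p-values of a sensitivity analysis (Rosenbaum, 1987). Each test remains valid. We will see that her FDR can nevertheless be close to one.

### 1.2 Adaptive testing of composite nulls

**The shape condition.** Adaptive procedures use large p-values to estimate how many small ones come from nulls. The standard sufficient condition is that each null p-value has a non-decreasing density. We call such a p-value *monotone*. Monotonicity justifies masking (Lei and Fithian, 2018; Chao and Fithian, 2021), conditioning on small p-values (Zhao et al., 2019), and general corrections for selection (Sood, 2024).

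**The obstruction.** Gui, Small and Ren (2026), henceforth GSR, give three-pair examples in which the Wilcoxon sensitivity p-value violates these shape requirements. They therefore build their procedure on a binary summary of each subgroup.

Their examples leave two questions open. Does the FDR actually exceed its target? And how much power must a sensitivity p-value give up to be monotone? The randomized sign test is monotone, but it discards the scores, and so loses a constant fraction of the information in general.

### 1.3 Our contributions

1. We show that the failure is real (Theorem 1). With many subgroups and a suitable screening order, the FDR at nominal level $\alpha$ can approach one with tied ranks, and can approach $\min(1,\Gamma\alpha)$ without ties.
2. We construct the *flow p-value*, which is exact and monotone for arbitrary scores in finite samples (Theorem 2). It requires only one-dimensional integrals and a random draw.
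3. We prove a lower bound for all monotone p-values and match it (Theorem 3). For scores in $(0,1]$ with mean square bounded below, the asymptotic minimax loss of average local power is that of adding noise of variance $1/12$ to the statistic. The constant is the same for every $\Gamma>1$.

## 2 Problem setup

We condition on the covariates, confounders and potential outcomes, denoted by $\mathcal F$. As in GSR, the subgroups are determined by $\mathcal F$, and treatment assignments are independent across pairs.

Consider a subgroup of $m$ pairs. Let $B_i\in\{0,1\}$ indicate a positive treated-minus-control difference in pair $i$. Let $q_i>0$ be a score computed from the subgroup's absolute differences. Pairs with a zero difference or score are dropped. The signed score statistic is
$$S=S(B)=\sum_{i=1}^m q_iB_i .$$
Wilcoxon's statistic uses ranks as scores, with midranks for ties.

Fix $\Gamma>1$ and put $p=\Gamma/(1+\Gamma)$. If the treatment has no effect in the subgroup, the scores are fixed and the $B_i$ are independent with success probabilities in $[1-p,p]$. We call these distributions the *null laws*.

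For $\theta\in\mathbb R$, let $\mathbb P_\theta$ be the product law with success probabilities
$$\pi_i(\theta)=\frac{\Gamma e^{\theta q_i}}{1+\Gamma e^{\theta q_i}}.$$
Then $\mathbb P_0$ is the least favorable null law, and
$$\mathbb P_\theta(x)=\mathbb P_0(x)e^{\theta S(x)-\Lambda(\theta)},\qquad \Lambda(\theta)=\log\mathbb E_0e^{\theta S}.$$
Write $\mu=p\sum_iq_i$ and $\sigma^2=p(1-p)\sum_iq_i^2$. At an observed value $s$, Rosenbaum's randomized p-value is
$$P^{\rm R}=\mathbb P_0(S>s)+W\,\mathbb P_0(S=s),\qquad W\sim{\rm Unif}(0,1).$$

**Definition 1.** A $[0,1]$-valued function of $B$ and independent randomization is a *monotone p-value* if it has a non-decreasing density under every null law. It is *exact* if it is uniform under $\mathbb P_0$.

A monotone p-value is stochastically at least uniform under each null law, and hence valid.

**P-screening.** This is GSR's name for the subgroup procedure of Duan et al. (2024). Initially all subgroups are active. Let $N_+$ and $N_-$ count the active p-values below and above $1/2$. If
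$$\frac{1+N_-}{1\vee N_+}\le\alpha, \tag{1}$$
the procedure stops and selects the active subgroups with p-values below $1/2$. Otherwise it removes one subgroup and repeats, selecting nothing if all are removed.

The choice of subgroup may use the covariates, the absolute differences, all masked values $\min(P,1-P)$, and the removed p-values. The FDR is the expected fraction of selections that are null, with $0/0=0$.

## 3 Subgroup selection with the usual p-value

**Theorem 1.** Fix $\Gamma>1$, $\alpha\in(0,1)$ and $\varepsilon>0$. Apply P-screening to the p-values $P^{\rm R}$ of Wilcoxon's statistic.

(a) There is a study with tied absolute differences, uniformly randomized treatment and no treatment effects, and a screening order, for which ${\rm FDR}\ge1-\varepsilon$.

(b) There is a study that satisfies the $\Gamma$-sensitivity model and has no ties within subgroups, and a screening order, for which ${\rm FDR}\ge\min(1,\Gamma\alpha)-\varepsilon$.

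The proof is in Appendix B.1. In both parts there is an interval of masked values on which a null p-value is more likely to be small than large. The screening order retains that interval.

The examples use very many subgroups. They rule out a general guarantee, and are not claims about typical data.

## 4 Subgroup selection with a monotone p-value

### 4.1 Construction of the p-value

As $\theta$ increases from $-\infty$ to $\infty$, the mass of $\mathbb P_\theta$ flows upward along the edges of the cube $\{0,1\}^m$. We label each edge by the fraction of its flow that passes before time zero.

Let $e=(x\to x')$ be the edge that changes coordinate $i$ from $0$ to $1$. Its flow rate is
$$w_e(\theta)=q_i\pi_i(\theta)\mathbb P_\theta(x)=q_i\{1-\pi_i(\theta)\}\mathbb P_\theta(x'). \tag{2}$$
Its total flow and its label are
$$F(e)=\int_{-\infty}^{\infty}w_e(\theta)\,d\theta,\qquad u(e)=\frac1{F(e)}\int_{-\infty}^0w_e(\theta)\,d\theta .$$
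Add a virtual edge into $\mathbf 0$ with $(F,u)=(1,1)$, and a virtual edge out of $\mathbf 1$ with $(F,u)=(1,0)$.

Given $B=x$, draw the **flow p-value** $P^{\rm F}$ from the density
$$f(t\mid x)=\frac1{\mathbb P_0(x)}\Big[\sum_{e\text{ into }x}F(e)1\{t\le u(e)\}-\sum_{e\text{ out of }x}F(e)1\{t\le u(e)\}\Big],\qquad 0<t<1. \tag{3}$$
This step function involves only the edges at the observed vertex, so it requires $2m$ one-dimensional integrals.

To analyze it, define
$$U(y)=\frac{\int_{-\infty}^0e^{\theta y-\Lambda(\theta)}d\theta}{\int_{-\infty}^{\infty}e^{\theta y-\Lambda(\theta)}d\theta},\qquad 0<y<\sum_iq_i .$$
This function decreases continuously and strictly from $1$ to $0$. We extend it to the endpoints by continuity.

**Lemma 1.** At every vertex $x$,
$$\sum_{\rm in}F(e)=\sum_{\rm out}F(e),\qquad \sum_{\rm in}F(e)u(e)-\sum_{\rm out}F(e)u(e)=\mathbb P_0(x).$$
Every non-virtual edge $e=(x\to x')$ satisfies $U(S(x'))\le u(e)\le U(S(x))$. Consequently, (3) is a probability density, and $Y=U^{-1}(P^{\rm F})$ satisfies $|Y-S|\le q_{\max}:=\max_iq_i$.

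### 4.2 Finite-sample FDR control

**Theorem 2.** For every $m$, every $\Gamma>1$ and all positive scores, $P^{\rm F}$ is exact and monotone. When $S=s$ is observed,
$$\mathbb P_0(S\ge s+2q_{\max})\le P^{\rm F}\le \mathbb P_0(S\ge s-2q_{\max}).$$

**Corollary 1.** P-screening with independently drawn flow p-values has ${\rm FDR}\le\alpha$ under the $\Gamma$-sensitivity model, for every permitted screening order.

The proofs of Lemma 1, Theorem 2 and Corollary 1 are in Appendix B.2.

**Remark 1 (Multiple controls).** GSR's masked rank narrows the treated unit in a matched set to two candidates, unless it is the middle unit, in which case the set is dropped. Given the masked ranks, the remaining null signs are independent with odds in $[1/\Gamma,\Gamma]$. Theorem 2 therefore applies conditionally, for example with their magnitudes $W_i^{\rm NP}$ as scores.

### 4.3 Comparison with existing work

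GSR raise two objections to p-value masking. The first is that the shape conditions fail. Theorem 1 turns this into an actual loss of error control. Theorem 2 removes it while retaining any chosen scores.

The second objection is that null p-values may accumulate near one, which makes (1) conservative. This remains true of flow p-values. However, they satisfy the density condition needed by the remedies of Chao and Fithian (2021) and Zhao et al. (2019). We do not claim that the resulting procedures always select more subgroups than that of GSR.

## 5 The price of monotonicity

### 5.1 The loss of power

Fix $h>0$ and consider the local alternative $\mathbb P_\vartheta$ with $\vartheta=h/\sigma$. By the Neyman–Pearson lemma, $P^{\rm R}$ is most powerful against it at every level. For a valid p-value $P$, define
$${\rm cost}(P)=\frac{\sigma^2}{c_h}\int_0^1\big\{\mathbb P_\vartheta(P^{\rm R}\le t)-\mathbb P_\vartheta(P\le t)\big\}\,dt,\qquad c_h=\frac{he^{-h^2/4}}{4\sqrt\pi}.$$

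To interpret the normalization, note that a normal statistic shifted by $h$ standard deviations has average power $\Phi(h/\sqrt2)$. Adding independent normal noise of variance $d$ reduces this by $(c_hd+o(1))/\sigma^2$. So does discarding observations of total variance $d$. Either operation has limiting cost $d$.

Fix $c\in(0,1)$ and let
$$\mathcal Q_m=\Big\{q\in(0,1]^m:\sum_iq_i^2\ge cm\Big\}.$$
For $c\le1/3$, this class contains the rescaled Wilcoxon scores $q_i=i/m$.

**Theorem 3.** For every fixed $\Gamma>1$, $h>0$ and $c\in(0,1)$,
$$\lim_{m\to\infty}\ \sup_{q\in\mathcal Q_m}\ \inf_{P\text{ monotone}}{\rm cost}(P)=\frac1{12}.$$

The infimum allows any use of the full sign vector, any randomization, and knowledge of $q$ and $h$. At $\Gamma=1$ the corresponding value is zero, because $P^{\rm R}$ is then monotone.

### 5.2 Lower and upper bounds

Theorem 3 follows from three propositions, proved in Appendices B.3–B.5.

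**Proposition 1.** For every $\varepsilon>0$ there are integers $J,k$ with the following property. If $k$ scores equal $1/J$ and the other $m-k$ equal $1$, every sequence of monotone p-values has $\liminf_m{\rm cost}\ge1/12-\varepsilon$.

The reason is that an efficient monotone p-value must be nearly independent of any fixed set of pairs. Here those pairs determine the fractional part of $S$. The p-value must therefore make a rounding error, whose variance is about $1/12$.

For the upper bounds, let $Q$ be the score of a pair drawn with probability proportional to $q_i^2$.

**Proposition 2.** Uniformly over $q\in\mathcal Q_m$,
$${\rm cost}(P^{\rm F})\le\frac{\mathbb EQ^2}{12}+\Big(p-\frac12\Big)^2{\rm Var}(Q)+o(1).$$
The right side is at most $1/12+o(1)$ if $\Gamma\le2+\sqrt3$, and at most $1/9+o(1)$ for every fixed $\Gamma$.

For untied Wilcoxon scores, the bound tends to $1/20+(3/80)(p-1/2)^2$. An average pair contributes variance $p(1-p)/3$. Thus for $\Gamma\le3$ the asymptotic loss is at most that of discarding $0.84$ average pairs.

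A second construction completes the upper bound for large $\Gamma$. Unlike the flow p-value, it is proved monotone only for sufficiently large $m$.

**Proposition 3.** Let $q\in\mathcal Q_m$ vary with $m$ so that the law of $Q$ converges to $\lambda$. Let $T>0$, and suppose there is no $\delta\ge2\pi/T$ such that $\lambda$ is concentrated on $\{\delta,2\delta,\dots\}$. Then for large $m$ there are exact monotone p-values with ${\rm cost}\le\pi^2/T^2+o(1)$.

*Proof of Theorem 3.* The scores in Proposition 1 lie in $\mathcal Q_m$ for large $m$, which gives the lower bound.

For the upper bound, take any sequence of score vectors and pass to a subsequence on which the law of $Q$ converges to some $\lambda$. If $\lambda$ is a point mass, Proposition 2 gives cost at most $1/12+o(1)$. Otherwise Proposition 3 applies with $T=11$, since any $\delta\ge2\pi/11>1/2$ has at most one positive multiple in $[0,1]$. Finally, $\pi^2/121<1/12$. ∎

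## References

Bobkov, S. G. and Marsiglietti, A. (2019). Local limit theorems for smoothed Bernoulli and other convolutions. arXiv:1901.02984.

Bohman, H. (1960). Approximate Fourier analysis of distribution functions. *Arkiv för Matematik* 4.

Chao, P. and Fithian, W. (2021). AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv preprint.

Duan, B., Wasserman, L. and Ramdas, A. (2024). Interactive identification of individuals with positive treatment effect while controlling false discoveries. *Journal of Causal Inference* 12.

Efron, B. (1965). Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics* 36.

Goldstein, L. and Reinert, G. (1997). Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7.

Gui, Y., Engelman, M., Herd, P., Sicinski, K., Small, D. S. and Ren, Z. (2026). Adaptive sample splitting for large-scale testing of composite hypotheses. arXiv:2612.44988.

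Gui, Y., Small, D. S. and Ren, Z. (2026). Adaptive discovery of effect modification in matched observational studies. arXiv:2605.09741.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Annals of Mathematical Statistics* 41.

Karmakar, B., Heller, R. and Small, D. S. (2018). False discovery rate control for effect modification in observational studies. *Electronic Journal of Statistics* 12.

Kleitman, D. J. (1974). On an extremal property of antichains in partial orders. In *Combinatorics*, Mathematical Centre Tracts.

Lei, L. and Fithian, W. (2018). AdaPT: An interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society B* 80.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74.

Russo, L. (1981). On the critical percolation probabilities. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 56.

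Sood, A. (2024). Selective inference is easier with p-values. arXiv:2411.13764.

Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.

Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many p-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. *Journal of the American Statistical Association* 114.

## A Additional related work

**Composite nulls.** Zhao et al. (2019) and Sood (2024) establish monotonicity for families with a monotone likelihood ratio in the test statistic. Rosenbaum's null has one parameter per pair, and generally lacks that structure when the scores differ.

Other approaches avoid the shape condition. Karmakar et al. (2018) use the Benjamini–Hochberg procedure, and Gui, Engelman et al. (2026) use adaptive sample splitting. Zhang (2026) studies thresholds such as (1) under dependence, whereas the p-values in Theorem 1 are independent.

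**Sources of the techniques.** The derivative identity behind Lemma 1 is the Margulis–Russo formula (Russo, 1981). Covering a partially ordered set by an upward flow is classical in Sperner theory (Kleitman, 1974). For equal scores, the beta–binomial identity reduces (3) to the randomized sign test.

Our cost is a deficiency in the spirit of Hodges and Lehmann (1970). The variance-weighted uniform variable in Appendix B.4 also occurs in the zero-bias coupling (Goldstein and Reinert, 1997). Proposition 3 combines the kernel of Bohman (1960), a smoothed local limit argument of the kind studied by Bobkov and Marsiglietti (2019), and the link between log-concavity and likelihood ratio order (see Efron, 1965).

## B Technical proofs

Throughout, $\phi$ is the standard normal density, $Z=(S-\mu)/\sigma$, and $\ell(s)=e^{\vartheta s-\Lambda(\vartheta)}$. Thus
$${\rm cost}(P)=\frac{\sigma^2}{c_h}\,\mathbb E_0\big[\ell(S)(P-P^{\rm R})\big]. \tag{4}$$

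We use the following standard facts along any sequence $q\in\mathcal Q_m$. We have $\sigma^2\asymp m$, and $Z$ is asymptotically standard normal under $\mathbb P_0$. Since $|\Lambda'''|\le m$,
$$\Lambda(\tau/\sigma)-\tau\mu/\sigma\to\tau^2/2\quad\text{for each }\tau. \tag{5}$$
It follows that $\mathbb E_0\ell(S)^2$ is bounded and that $\ell(S)\phi(Z)=(1+o(1))\phi(Z-h)$. Also,
$$\tfrac h2\,\mathbb E_0\phi(Z-h)\to c_h. \tag{6}$$

### B.1 Proof of Theorem 1

**Step 1: from an interval to the FDR.** Take a null subgroup and an interval $I\subset(0,1/2)$. Put $a=\mathbb P(P^{\rm R}\in I)$ and $b=\mathbb P(1-P^{\rm R}\in I)>0$. Form a study from $K$ independent copies. Screen out first the copies whose masked value lies outside $I$.

Suppose $a\alpha>b$. Once those copies are gone, the left side of (1) converges in probability to $b/a<\alpha$ as $K\to\infty$. With probability tending to one, the procedure stops by then with a nonempty selection. Hence ${\rm FDR}\to1$.

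Suppose instead that $a\alpha\le b$, and fix $\eta>0$. Add $\lceil K(b/\alpha-a+\eta)\rceil$ non-null subgroups, mark them by a covariate, and keep them active. In their $i$th pair, let both units have control outcome $0$ and treated outcome $i$. With enough pairs, their p-values are always below $1/2$.

After the same removals, the left side of (1) tends to $b/(b/\alpha+\eta)<\alpha$. Any selection made by that time contains every null with p-value in $I$. Therefore $\liminf{\rm FDR}\ge a/(b/\alpha+\eta)$.

It remains to make $a/b$ arbitrarily large in part (a), and at least $\Gamma-o(1)$ in part (b).

**Step 2: part (a).** Take $k$ pairs with absolute difference $1$ and $n\ge k^2$ pairs with absolute difference $2$. Let $N_1,N_2$ count the positive differences of the two kinds. The larger midrank exceeds the sum of the $k$ smaller ones. Thus $S$ orders outcomes first by $N_2$ and then by $N_1$.

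The value $t$ of $P^{\rm R}$ therefore determines counts $N_1(t)$ and $N_2(t)$. The unit interval splits into blocks of constant $N_2$, whose lengths are ${\rm Bin}(n,p)$ probabilities. Within each block, $N_1$ decreases from $k$ to $0$ in ${\rm Bin}(k,p)$ proportions. Under uniform assignment, the density of $P^{\rm R}$ is the likelihood ratio with respect to $\mathbb P_0$:
$$f(t)=C\,\Gamma^{-N_1(t)-N_2(t)}.$$

Let $[x,x+L)$ be the block containing $1/2$. Its value of $N_2$ is $np+O(\sqrt n)$. Hence, for large $n$, the three blocks on each side have lengths in $[0.9L,1.1L]$.

Consider $t\in(x-L/4,x)$. This point is in the right half of its block, so Chebyshev's inequality gives $N_1(t)\le kp+2\sqrt k$. Also $1-t<x+2.25L$, so $N_2(1-t)\ge N_2(t)-3$. There are two cases.

- A block begins inside $(1-x,1-x+L/4)$. When $1-t$ is just to the right of that point, $N_1(1-t)=k$.
- No block begins there. Take $t$ just to the left of $x$, so that $N_1(t)=0$. At least a fifth of the block containing $1-t$ lies to the right of $1-t$. Chebyshev's inequality gives $N_1(1-t)\ge kp-2\sqrt k$.

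Since $p>1/2$, both cases give an interval $I$ on which
$$\frac{f(t)}{f(1-t)}\ge\Gamma^{k(1-p)-2\sqrt k-3}.$$
This exceeds $1/\alpha$ for large $k$, so the first case of Step 1 applies.

**Step 3: part (b).** Take $q_i=i$. Let $B_1$ have success probability $1-p$, and let all other signs have probability $p$.

Put $\delta=p^m/\Gamma$ and $I=(p^m,p^m+\delta)$, which lies in $(0,1/2)$ for large $m$. The p-value falls in $I$ exactly when $B_1$ is the only zero. Hence $a=\Gamma\delta$.

Let $s_1\le s_2$ be the extreme values of $S$ compatible with $1-P^{\rm R}\in I$. Our null law can be coupled with $\mathbb P_0$ so that the statistic under $\mathbb P_0$ is larger by $0$ or $1$. Thus
$$b\le\mathbb P_0(s_1\le S\le s_2+1)\le\delta+\mathbb P_0\big(S\in\{s_1,s_2,s_2+1\}\big). \tag{7}$$

A sign vector with sum $s>0$ has at least $s/m$ ones. Switching one off divides its probability by $\Gamma$. Given $s$, the resulting vector determines which coordinate was switched. Consequently,
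$$\mathbb P_0(S=s)\le(\Gamma m/s)\,\mathbb P_0(S<s). \tag{8}$$

For fixed $C$, the event $S\le Cm$ allows at most $\sqrt{2Cm}$ ones. Its probability is $(1-p)^me^{o(m)}=o(p^m)$. Since $\mathbb P_0(S\le s_1)\ge p^m$, we have $s_1/m\to\infty$.

Moreover, $\mathbb P_0(S<s_2)\le2p^m$. Applying (8) to $s_1$, $s_2$ and $s_2+1$ in turn shows that the last term in (7) is $o(p^m)$. Thus $a/b\ge\Gamma-o(1)$. ∎

### B.2 Proofs of Lemma 1, Theorem 2 and Corollary 1

**Proof of Lemma 1.** By (2),
$$\frac{d}{d\theta}\mathbb P_\theta(x)=\mathbb P_\theta(x)\sum_iq_i\{x_i-\pi_i(\theta)\}=\sum_{\rm in}w_e(\theta)-\sum_{\rm out}w_e(\theta),$$
where the sums run over non-virtual edges. The law $\mathbb P_\theta$ tends to the point masses at $\mathbf 0$ and $\mathbf 1$ as $\theta\to-\infty$ and $\theta\to\infty$, respectively. Integrating over $\mathbb R$ and over $(-\infty,0]$ gives the two identities. The virtual edges supply the boundary terms.

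For $e=(x\to x')$, the ratio $w_e(\theta)/\mathbb P_\theta(x)$ increases in $\theta$, while $w_e(\theta)/\mathbb P_\theta(x')$ decreases. Reweighting a density by an increasing function lowers the probability of $(-\infty,0]$, and a decreasing function raises it. This gives the bounds on $u(e)$. Those involving $x=\mathbf 0$ or $x'=\mathbf 1$ are trivial.

Thus, at each vertex, every incoming label is at least every outgoing label. If the second sum in (3) is nonzero, the first is the entire flow through $x$. Hence $f(t\mid x)\ge0$. It integrates to one by the second identity. Finally, it vanishes outside the range of the labels at $x$, which gives $|Y-S|\le q_{\max}$. ∎

**Proof of Theorem 2.** Let $B$ have law $\rho(x)\mathbb P_0(x)$. Average (3) over $x$ and collect the two occurrences of each edge. The density of $P^{\rm F}$ is
$$\rho(\mathbf 0)+\sum_{e=(x\to x')}F(e)\{\rho(x')-\rho(x)\}\,1\{t\le u(e)\}, \tag{9}$$
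where the sum runs over non-virtual edges.

For $\rho\equiv1$ this equals one, so $P^{\rm F}$ is exact. Under a null law, the signs are independent with success probabilities at most $p$. Hence $\rho(x')\le\rho(x)$ on every edge. Each term of (9) is then non-decreasing in $t$, so $P^{\rm F}$ is monotone.

Exactness gives $U(y)=\mathbb P_0(Y\ge y)$. The stated bounds follow from $P^{\rm F}=U(Y)$ by using $|Y-S|\le q_{\max}$ twice. ∎

**Proof of Corollary 1.** We use Theorem 1 of Lei and Fithian (2018); see also Theorem 1 of GSR with $\kappa=\gamma=1$. It gives ${\rm FDR}\le\alpha$ for this procedure if the null p-values are independent of each other and of the non-null p-values, and their densities satisfy $f(t)\le f(1-t)$ for $t<1/2$.

Condition on $\mathcal F$ and on all data and randomization in the non-null subgroups. The side information is then fixed. The null p-values are independent, and Theorem 2 gives the density inequality. ∎

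### B.3 Proof of Proposition 1

Fix $J\ge2$ and $\eta\in(0,1)$. Choose $k$ so large that ${\rm Bin}(k,p)$ gives probability at least $(1-\eta)/J$ to each residue modulo $J$. Let the first $k$ scores be $1/J$, and put $A=\sum_{i\le k}B_i$. It suffices to consider subsequences of monotone p-values $P$ with bounded cost.

Let $s(\cdot)$ be the non-increasing quantile function with $S=s(P^{\rm R})$. The function $t\mapsto\int_0^t\ell(s(v))\,dv$ is increasing, and $P$ is stochastically at least $P^{\rm R}$ under $\mathbb P_0$. Hence (4) gives
$${\rm cost}(P)\ge\frac{\sigma^2}{c_h}\mathbb E_0H,\qquad H=\int_{P^{\rm R}}^{P}\{\ell(S)-\ell(s(v))\}\,dv\ \ge0. \tag{10}$$

**Step 1: $P$ is close to $P^{\rm R}$.** Locally uniformly on $(0,1)$, $\ell(s(v))$ converges to the strictly decreasing function $\exp\{h\Phi^{-1}(1-v)-h^2/2\}$. For fixed $\delta>0$ and large $m$, $H$ is therefore bounded away from zero on
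$$\{\delta<P^{\rm R}<1-\delta,\ |P-P^{\rm R}|>\delta\}.$$
Since $\mathbb E_0H\to0$, we obtain $P-P^{\rm R}\to0$ in $\mathbb P_0$-probability.

**Step 2: $P$ is nearly independent of $A$.** Consider the $2^k$ null laws that give each of the first $k$ signs probability $p$ or $1-p$, and all other signs probability $p$. Their likelihood ratios to $\mathbb P_0$ are bounded. Under each, $Z$ is asymptotically standard normal, so $P^{\rm R}$ is asymptotically uniform. By Step 1, so is $P$.

Under each of these laws, monotonicity makes the distribution function of $P$ convex. Since it converges to the identity, its derivative converges to one almost everywhere. By Scheffé's lemma, the density converges to one in $L^1$.

These $2^k$ densities are mixtures of the $2^k$ conditional densities of $P$ given $(B_1,\dots,B_k)$. The mixing matrix is
$$\begin{pmatrix}p&1-p\\1-p&p\end{pmatrix}^{\otimes k},$$
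which is invertible because $\Gamma>1$. Hence every conditional density converges to one in $L^1$. Under $\mathbb P_0$, the law of $(A,P)$ thus converges in total variation to ${\rm Bin}(k,p)\otimes{\rm Unif}(0,1)$.

**Step 3: the rounding error.** Let $d$ be the distance from the integer $A-Js(P)$ to $J\mathbb Z$. Since $JS\equiv A\pmod J$, we have $|S-s(P)|\ge d/J$. The range of integration in (10) therefore contains the entire quantile intervals of the values $S\pm j/J$ for $1\le j<d$, with the sign pointing toward $s(P)$.

Apply the binomial local limit theorem to the last $m-k$ signs. Uniformly over $y\in J^{-1}\mathbb Z$ with $(y-\mu)/\sigma$ bounded,
$$\mathbb P_0(S=y)\ge\frac{1-\eta-o(1)}{J\sigma}\,\phi\Big(\frac{y-\mu}\sigma\Big).$$
Also $|\ell(S)-\ell(S\pm j/J)|=(1+o(1))\,\ell(S)\vartheta j/J$. Summing over $j$ gives
$$\sigma^2H\ge(1-\eta)\,\frac h2\,\phi(Z-h)\,\frac{d(d-1)}{J^2}-o_{\mathbb P}(1).$$

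The main term is bounded and $H\ge0$, so this inequality passes to expectations. Step 1 lets us replace $Z$ by $\Phi^{-1}(1-P)$. Step 2 then lets us treat $A$ as independent of $P$. By the choice of $k$ and (6),
$$\liminf_m{\rm cost}(P)\ge(1-\eta)^2\,\frac1J\sum_{r=0}^{J-1}\frac{d_r(d_r-1)}{J^2},\qquad d_r=\min(r,J-r).$$
As $J\to\infty$, the average tends to $\int_0^1\min(t,1-t)^2\,dt=1/12$. Taking $J$ large and $\eta$ small completes the proof. ∎

### B.4 Proof of Proposition 2

Both upper bounds use the following inequality.

**Lemma 2.** Under $\mathbb P_0$, let $Y$ be a randomized statistic with density $g$, survival function $\bar G$, and $\mathbb E_0e^{\vartheta Y}<\infty$. For a constant $a$, put
$$D(s,y)=\int_{s+a}^y\{\ell(t-a)-\ell(s)\}\,g(t)\,dt .$$
Then ${\rm cost}(\bar G(Y))\le(\sigma^2/c_h)\,\mathbb E_0D(S,Y)$.

*Proof.* Since $\ell$ is increasing, $D\ge0$. The variable $Y'=\bar G^{-1}(P^{\rm R})$ has the same law as $Y$. With the bounded function $\Psi(y)=\int_{-\infty}^y\ell(t-a)g(t)\,dt$,
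$$D(S,Y)-D(S,Y')=\Psi(Y)-\Psi(Y')+\ell(S)\{\bar G(Y)-P^{\rm R}\}.$$
Take expectations and use (4). ∎

For Proposition 2, it suffices to argue along an arbitrary sequence $q\in\mathcal Q_m$. Let $Y=U^{-1}(P^{\rm F})$ and $\xi=Y-S$. By Lemma 1 and Theorem 2, $|\xi|\le1$ and $Y$ has density $g=-U'$ under $\mathbb P_0$.

**Step 1: the function $U$.** Let $\Pi_y$ be the law of $\theta$ with density proportional to $e^{\theta y-\Lambda(\theta)}$. Suppose $(y-\mu)/\sigma\to z$. By (5), the unnormalized log-density of $\tau=\sigma\theta$ converges pointwise to $z\tau-\tau^2/2$. Concavity supplies a common exponential envelope. Thus $\tau$ converges to $N(z,1)$ in total variation and in all moments.

Uniformly for bounded $z=(y-\mu)/\sigma$, we obtain
$$\mathbb E_{\Pi_y}\theta^2=O(1/m),\qquad g(y)=-{\rm Cov}_{\Pi_y}(\theta,1\{\theta\le0\})=\frac{\phi(z)+o(1)}\sigma. \tag{11}$$

**Step 2: the labels.** Consider a vertex with $Z$ bounded. For an outgoing edge in coordinate $i$, put $y_e=S+(1-p)q_i$. For an incoming edge, put $y_e=S-pq_i$.

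The second derivatives of $\log\pi_i$ and $\log(1-\pi_i)$ lie in $[-1/4,0]$. By (2), $w_e(\theta)$ is therefore proportional to $e^{\theta y_e-\Lambda(\theta)}$ times a factor in $[e^{-\theta^2/8},1]$. From (11),
$$u(e)=U(y_e)+O(1/m),\qquad U^{-1}(u(e))=y_e+O(m^{-1/2}).$$

Also $\mathbb E_{\Pi_S}\pi_i(\theta)=p+o(1)$. Up to a factor common to all edges at the vertex, $F(e)$ thus equals $(1+o(1))pq_i$ for outgoing edges and $(1+o(1))(1-p)q_i$ for incoming edges. These estimates are uniform in $i$.

**Step 3: the displacement.** Substitute Step 2 into (3). By (11), $g$ is constant on $[S-1,S+1]$ up to a factor $1+o(1)$. Given $B$, the density of $\xi$ at $t$ is therefore proportional to
$$\sum_i q_i\Big[p(1-B_i)\,1\{0<t<(1-p)q_i\}+(1-p)B_i\,1\{-pq_i<t<0\}\Big],$$
up to an error of $o(m)$ in $L^1[-1,1]$.

For each $t$, this sum has variance $O(m)$ under $\mathbb P_0$. So it is within $o_{\mathbb P}(m)$ in $L^1$ of its mean,
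$$p(1-p)\sum_iq_i\,1\{-pq_i<t<(1-p)q_i\}.$$
The mean has integral $\sigma^2$. After normalization, it is the density of $Q(W-p)$, where $W$ is uniform on $(0,1)$ and independent of $Q$.

Let $a$ and $v$ be the mean and variance of $Q(W-p)$. Since $Z$ is tight,
$$\mathbb E_0[(\xi-a)^2\mid B]=v+o_{\mathbb P}(1),\qquad v=\frac{\mathbb EQ^2}{12}+\Big(p-\frac12\Big)^2{\rm Var}(Q).$$

**Step 4: the cost.** Use this $a$ in Lemma 2. By (11),
$$\sigma^2D(S,Y)=\tfrac h2\,\phi(Z-h)(\xi-a)^2+o_{\mathbb P}(1).$$
The Berry–Esseen theorem gives, for every $s$,
$$\int_{s-1}^{s+1}g\le\mathbb P_0(|S-s|\le2)\le C/\sigma .$$
Hence $\sigma^2D(S,Y)\le C'\ell(S)$, which is uniformly integrable. Lemma 2 and (6) now give ${\rm cost}(P^{\rm F})\le v+o(1)$.

Finally, put $r=\mathbb EQ^2$. Since $\mathbb EQ\ge r$, we have ${\rm Var}(Q)\le r(1-r)$. If $\Gamma\le2+\sqrt3$, then $(p-1/2)^2\le1/12$, so $v\le r(2-r)/12\le1/12$. In general $(p-1/2)^2\le1/4$, so $v\le r/3-r^2/4\le1/9$. ∎

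### B.5 Proof of Proposition 3

The function $t\mapsto\int\sin^2(tx/2)/(tx)^2\,d\lambda(x)$ is continuous, with the integrand read as $1/4$ when $tx=0$. By assumption it is positive on $[0,T]$, and hence on $[0,T']$ for some $T'>T$. The corresponding integrals under the law of $Q$ converge uniformly there. Thus, for some $c_1>0$ and all large $m$,
$$\sum_i\sin^2(tq_i/2)\ge c_1mt^2\qquad(|t|\le T'). \tag{12}$$

Bohman's probability density
$$\beta(y)=\frac{4\pi T\cos^2(Ty/2)}{(\pi^2-T^2y^2)^2}$$
has variance $\pi^2/T^2$, and its characteristic function $\hat\beta$ vanishes outside $[-T,T]$. These facts follow from Plancherel's theorem, since $\beta$ is proportional to the squared Fourier transform of $\cos(\pi t/T)1\{|t|\le T/2\}$.

Put $R=m^{1/8}$. Let $\xi$ be independent of $B$, with density proportional to $\beta(y)e^{-y^2/(2R^2)}$, and let $Y=S+\xi$. Clip $Y$ to
$$[y_-,y_+]=[\mu-m^{2/3},\ \mu+m^{2/3}].$$
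Let $P$ be the randomized upper-tail p-value of the clipped statistic under $\mathbb P_0$. It is exact by construction.

**Step 1: a local limit theorem.** Put $\Theta=2\Gamma/\{c(1-p)\}$. Take any null law and delete at most one pair. Let $g$ be the density of the remaining sum plus $\xi$. Tilt $g$ by $e^{\theta y}$, where $|\theta|\le\Theta$. Tilting acts separately on the independent summands. All estimates in this step are uniform over these choices.

The tilted success probabilities are bounded away from $0$ and $1$. The Bernoulli sum is therefore asymptotically normal, with some mean $\mu_\theta$ and variance $\sigma_\theta^2\asymp m$. By (12) and the identity
$$|1-r+re^{is}|^2=1-4r(1-r)\sin^2(s/2),$$
its characteristic function has modulus at most $e^{-c_2mt^2}$ for $|t|\le T'$.

The tilted noise has density proportional to $\beta(y)e^{-(y-b)^2/(2R^2)}$, where $b=\theta R^2=O(m^{1/4})$. Integrating over $|y-b|\le R$ shows that the normalizing constant is at least $c_3/m$. Hence the probability that $|\xi-b|>m^{1/4}$ is at most $Cme^{-m^{1/4}/2}$. In particular, the noise is $o_{\mathbb P}(\sqrt m)$.

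The unnormalized Fourier transform of the tilted noise is $\mathbb E[e^{-ibN/R}\hat\beta(t+N/R)]$, where $N$ is standard normal. Its characteristic function thus has modulus at most
$$Cm\,e^{-R^2(|t|-T)^2/2}\qquad(|t|\ge T').$$

Center the total by $\mu_\theta$ and scale it by $\sigma_\theta$. By these bounds, its characteristic function converges to $e^{-t^2/2}$ in $L^1((1+t^2)\,dt)$. By Fourier inversion, its density and first two derivatives converge uniformly to those of the standard normal. Consequently, for large $m$, the function $g(y)e^{\theta y}$ has a unique global maximizer
$$y(\theta)=\mu_\theta+o(\sqrt m).$$

**Step 2: supporting exponentials.** For fixed large $m$, the maximizer is unique and bounded, so it is continuous in $\theta$. Since $q_ie^{-\Theta q_i}\le1/\Theta$,
$$\mu_\Theta\ge\sum_iq_i-1-\frac{m\Gamma}\Theta,\qquad \mu_{-\Theta}\le\frac{m\Gamma}\Theta .$$
Because $\sum_iq_i\ge cm$, these means lie on opposite sides of $\mu$, at distances of order $m$. Thus every $y\in[y_--1,y_+]$ equals $y(\theta)$ for some $\theta$. At such a point,
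$$g(y)>0,\qquad g'(y)=-\theta g(y),\qquad g(x)\le g(y)e^{-\theta(x-y)}\quad\text{for all }x. \tag{13}$$

In particular, $\log g$ is concave on this interval. Let $G$ and $\bar G$ be the distribution and survival functions of $g$. Integrating (13) gives $\theta\bar G(y)\le g(y)$ and $-\theta G(y)\le g(y)$; each is trivial when its left side is nonpositive. By differentiation, $g/\bar G$ is non-decreasing and $g/G$ is non-increasing on $[y_--1,y_+]$.

**Step 3: monotonicity.** Let $i$ be the deleted pair. Compare the laws of the clipped statistic given $B_i=1$ and given $B_i=0$. At the lower atom, at an interior point $y$, and at the upper atom, their likelihood ratio equals, respectively,
$$\frac{G(y_--q_i)}{G(y_-)},\qquad\frac{g(y-q_i)}{g(y)},\qquad\frac{\bar G(y_+-q_i)}{\bar G(y_+)}.$$
By Step 2, the middle expression is non-decreasing in $y$ and lies between the other two.

Raise the success probabilities of a null law to $p$ one at a time. At each change, the likelihood ratio of the old law of the clipped statistic to the new one is non-increasing. So is the product of these ratios, which is the likelihood ratio to $\mathbb P_0$. Hence $P$ is monotone.

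**Step 4: the cost.** Now let $g$ be the density of $Y$ under $\mathbb P_0$. The p-value $P$ differs from $\bar G(Y)$ only when $Y$ is clipped. By Hoeffding's inequality and Step 1, this event has probability smaller than every power of $1/m$. By (4) and Cauchy–Schwarz, clipping changes the cost by $o(1)$.

Apply Lemma 2 with $a=0$. Step 1 gives $\sigma g(\mu+\sigma z)\to\phi(z)$ uniformly. Hence, for each fixed $x$,
$$\sigma^2\,\mathbb E_0D(S,S+x)\to c_hx^2,$$
and for all $x$ the left side is at most $Cx^2e^{\vartheta|x|}$.

The density of $\xi$ tends pointwise to $\beta$. Multiplied by $e^{\vartheta|x|}$, it is at most $2\beta(x)$ for large $m$, because $\vartheta R\to0$. Dominated convergence gives
$${\rm cost}(P)\le\int x^2\beta(x)\,dx+o(1)=\frac{\pi^2}{T^2}+o(1).\qquad∎$$
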